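# The Price of Open-Loop Planning in Parameterized Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

DLPA (Zhang et al., 2024) controls a Parameterized Action Markov Decision Process (PAMDP) by optimizing action sequences that ignore future observations. We determine what this loses against the optimal policy when the model is exact. We also determine how much is recovered if the continuous parameters react to the state while the discrete actions stay fixed.

For linear-Gaussian dynamics with unconstrained parameters, and costs that are $q$-th powers of seminorms ($1\le q\le 2$), open-loop planning can lose an unbounded factor. With parameter feedback, the loss is a factor of at most $(q+1)(5/3)^qK^{q(H-1)}$ for $K$ discrete actions and horizon $H$, in every dimension. A planner whose first action depends only on the reward distributions of such plans cannot improve this bound by more than a factor of 28. The proof rests on a small-ball inequality for causally controlled Gaussian vectors. For contracting Lipschitz PAMDPs with bounded rewards, we also find horizon-free rates for both kinds of plan, with sharp leading exponents.

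## 1. Introduction

In a PAMDP (Masson et al., 2016), each decision consists of a discrete action and its continuous parameter. Zhang et al. (2024) introduced DLPA, a model-based method for this setting. It learns a Gaussian transition model, optimizes $H$-step action sequences, executes the first action and plans again. Its sampler lets each parameter depend on the accompanying discrete action, but neither depends on the states reached during the rollout.

Their regret bound compares the plan with an optimal fixed sequence of discrete actions and parameter distributions. It assumes Lipschitz rewards and contracting dynamics, and it vanishes when the model and the optimization are exact. In a stochastic environment, however, the best fixed sequence can be far from the best policy. We ask how large this remaining gap is. Since an action has two parts, there is also an intermediate option: keep the search over discrete sequences, and add feedback to the parameters alone.

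Our contributions are the following.

1. In linear-Gaussian PAMDPs with unconstrained parameters and seminorm costs of degree $q\in[1,2]$, the worst-case price of fixing the discrete sequence is $\Theta(K^{q(H-1)})$, with absolute constants. Fixing the parameters too makes the price infinite. The lower bound covers DLPA with any population size, temperature and number of iterations.
2. In the same class, we bound this price through the number $m$ of mismatched discrete actions, a quantity that also appears in DLPA's regret bound.
3. We prove a Gaussian small-ball inequality that holds against every causal controller, with a constant independent of dimension and horizon.
4. In normalized Lipschitz PAMDPs with contraction factor $\lambda$ and $d$-dimensional parameters, suppose a policy earns a small reward $v$ per step. In the worst case, the best parameter-feedback plan earns $\Theta(v^{1+\log K/\log(1/\lambda)})$, and the best open-loop plan earns
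$$\exp\Big(-(1+o(1))\,\frac{d\log^2(1/v)}{2\log(1/\lambda)}\Big).$$
Replanning does not help on the hard instances.

## 2. Background

### 2.1 Parameterized Action Markov Decision Processes

An episode starts at a known state $s_1$ and lasts $H\ge2$ steps. At step $t$ the agent picks $k_t\in[K]=\{1,\dots,K\}$, where $K\ge2$, and a parameter $z_t$ of dimension $d$. It receives $r_t=R(s_t,k_t,z_t)$ and moves to $s_{t+1}\sim T(\cdot|s_t,k_t,z_t)$. The return is $\sum_{t=1}^H\gamma^{t-1}r_t$, with $\gamma\in(0,1]$.

A *policy* may use all past states and private randomness. We write $W=(k_1,\dots,k_H)$ for its discrete sequence, and $\mathrm{Ent}(W)$ for the Shannon entropy of $W$. Logarithms are natural.

### 2.2 Model Predictive Control

An *open-loop plan* chooses all of its actions, possibly at random, before the episode begins. Model Predictive Control (MPC) computes a best plan from the current state, executes its first action, and repeats. With an exact model and exact maximization of expected return, DLPA is MPC over open-loop plans.

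## 3. Related Work

MPC over open-loop plans is classically called open-loop feedback control, and it is known to be suboptimal (Bertsekas, 2005). Maynard-Zhang et al. (2026) compare open-loop, certainty-equivalent and optimal control when actions affect the observations. Our states are fully observed. For switched linear-quadratic systems, Alvo et al. (2026) use the best single-mode Riccati controller as an experimental baseline. We know of no earlier dimension-free approximation ratio for fixing the mode sequence.

The closest results in control are rate–cost bounds. Kostina and Hassibi (2019) bound the quadratic cost of a linear plant controlled through a finite-rate channel, and Atay et al. (2026) treat nonlinear plants through directed information. There, a discrete symbol informs a controller that cannot see the state. Here the controller sees the state, the symbol may change every matrix of the plant, and the cost may be any seminorm.

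Without control, our small-ball inequality reduces to the Gaussian case of a theorem of Latała (1999), up to the constant. Combining such an estimate with a union bound is a known route to quantization lower bounds (Dereich et al., 2003). Latała's theorem does not apply under feedback, because a nonlinear controller makes the cost a nonconvex function of the noise. We use the transport inequality of Talagrand (1996) along the Knothe–Rosenblatt map, whose causality is exploited by Backhoff et al. (2017). Refinements of Talagrand's inequality by rescaling are also known (Bolley et al., 2018). The new step is to extract a linear controller from the conditioned noise and use it to correct the original controller.

For contracting systems we use the Wasserstein setting of Asadi et al. (2018). Guessing a policy's actions at random goes back at least to Kearns et al. (2000). Exponents similar to ours describe search effort in optimistic planning (Hren and Munos, 2008; Buşoniu et al., 2018). Here they describe the reward attainable with unlimited search.

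## 4. Predictive Control with Parameter Feedback

**Parameter-feedback plans.** Such a plan fixes a sequence $w\in[K]^H$ in advance, and chooses $z_t$ from $s_1,\dots,s_t$ and private randomness. The corresponding planner scores each $w$ by the best expected return over parameter feedback, and follows the best sequence. For linear dynamics and quadratic costs, the score is given by a Riccati recursion. We study the quality of this planner and make no claim about its running time.

**Return-based planners.** A planner is *return-based* if the distribution of its first discrete action depends on the PAMDP only through the laws of $(r_1,\dots,r_H)$ under parameter-feedback plans. After the first step it may do anything.

The planner above is return-based. So is DLPA with an exact model, when its rollouts use independent noise and stop at the end of the episode. Its updates use only the sampled actions and their returns, whatever the hyperparameters.

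## 5. Analysis

We first treat linear-Gaussian systems and then general contracting ones. Section 6 proves the lower bounds, and the appendix proves the guarantees.

**Definition 5.1.** A *linear-Gaussian PAMDP of degree* $q\in[1,2]$ has parameters $z\in\mathbb R^d$ and
$$s_{t+1}=A_{k_t}s_t+B_{k_t}z_t+b_{k_t}+G_{k_t}\xi_t,\qquad R(s,k,z)=-\|(s,z,1)\|_k^q .$$
Here the $\xi_t$ are independent standard Gaussian vectors, and each $\|\cdot\|_k$ is an arbitrary seminorm.

Degree 1 gives Lipschitz rewards, and degree 2 includes switched linear-quadratic control. The *cost* $\mathcal C(\pi)$ is minus the expected return. Let $\mathcal C^*$ be its infimum over all policies, and $\mathcal C_w$ its infimum over parameter-feedback plans with sequence $w$. Put $c_q=(q+1)(5/3)^q$.

**Theorem 5.2.** *In a linear-Gaussian PAMDP of degree $q$, every policy $\pi$ satisfies*
$$\sum_{w}\Pr(W=w)^{q+1}\,\mathcal C_w\le c_q\,\mathcal C(\pi). \tag{1}$$
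*Consequently,*
$$\min_w\mathcal C_w\le c_q\,e^{q\,\mathrm{Ent}(W)}\,\mathcal C(\pi)\qquad\text{and}\qquad\min_w\mathcal C_w\le c_q\,K^{q(H-1)}\,\mathcal C^*.$$

**Theorem 5.3.** *Fix $K,H,q,\gamma$ and $\lambda\in(0,1)$. For every return-based planner there is a linear-Gaussian PAMDP of degree $q$ with $\mathcal C^*>0$ on which the planner's cost is at least*
$$\frac{q+1}{4}\Big(\frac2\pi\Big)^qK^{q(H-1)}\,\mathcal C^*.$$
*The instance has $\|A_k\|\le\lambda$, diagonal noise covariances and state dimension $2K(H-1)$.*

The two constants differ by the factor $4(5\pi/6)^q<28$. For norm costs, each bit of adaptivity in the discrete actions is therefore worth at most a factor of two, apart from one overall constant. No dimension or condition number enters the bound.

DLPA's regret bound counts the steps at which two discrete sequences disagree. The same count controls the value of discrete feedback.

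**Corollary 5.4.** *In the setting of Theorem 5.2, suppose $W$ differs from some fixed sequence in at most $m\in(0,H]$ steps in expectation. Then*
$$\min_w\mathcal C_w\le c_q\Big(\frac{e(K-1)H}{m}\Big)^{qm}\mathcal C(\pi).$$
*For every integer $1\le m<H$, there are an instance and such a policy for which the ratio is at least $\frac12(2/\pi)^q\big((K-1)(H-1)/m\big)^{qm}$.*

These guarantees come from the following lemma. Fix integers $\ell_1,\dots,\ell_J\in\{0,\dots,n\}$. Call a Borel map $z:\mathbb R^n\to\mathbb R^J$ *causal* if each $z_j$ depends only on the first $\ell_j$ coordinates.

**Lemma 5.5 (causal small-ball inequality).** *Let $\xi\sim\mathcal N(0,I_n)$, let $\|\cdot\|$ be a seminorm on $\mathbb R^{1+n+J}$, and set*
$$V=\inf_{z'\text{ causal}}\big(\mathbb E\|(1,\xi,z'(\xi))\|^2\big)^{1/2}.$$
*For every causal $z$ and every $\tau\ge0$,*
$$V\cdot\Pr\big(\|(1,\xi,z(\xi))\|\le\tau\big)\le\tfrac53\,\tau .$$

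A controller may gamble, doing well on an event of probability $p$ and arbitrarily badly elsewhere. The lemma converts it into a controller that does well on average, at the price of a factor $5/(3p)$.

We now drop linearity and Gaussianity.

**Definition 5.6.** A PAMDP is *$\lambda$-contracting*, for $\lambda\in(0,1)$, if its state space is a compact metric space of diameter at most 1, its parameters lie in $[0,1]^d$ with $d\ge1$, its rewards lie in $[0,1]$, and
$$\mathcal W_1\big(T(\cdot|s,k,z),T(\cdot|s',k,z')\big)\le\lambda\,d_S(s,s')+|z-z'|_\infty,$$
$$|R(s,k,z)-R(s',k,z')|\le d_S(s,s')+|z-z'|_\infty .$$

Here $\mathcal W_1$ is the Wasserstein distance. This is the Lipschitz assumption of Zhang et al. (2024), with $L_T^S=\lambda$ and the other five constants equal to 1. The *reward per step* is $\frac1H\mathbb E\sum_tr_t$. Write
$$\Lambda=\log(1/\lambda),\qquad D=\frac{\log K}{\Lambda},\qquad \ell=\log(1/v).$$
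The $O(\cdot)$ terms below refer to $v\to0$, with constants depending only on $K$, $d$ and $\lambda$.

**Theorem 5.7.**

*(a) In a $\lambda$-contracting PAMDP with any horizon, suppose some policy earns $v>0$ per step. Then some parameter-feedback plan earns at least $K^{-2}(v/2)^{1+D}$ per step, and some open-loop plan earns at least $\exp(-\frac{d}{2\Lambda}\ell^2-O(\ell\log\ell))$.*

*(b) For all small $v$ and each of the two plan classes, there is a $\lambda$-contracting PAMDP in which some policy earns at least $v-\lambda^{t-1}$ at every step $t$, while every plan in the class earns at most*
$$\frac{6K}{1-\lambda}\,v^{1+D}\quad\text{(parameter feedback)},\qquad \exp\Big(-\frac{d}{2\Lambda}\ell^2+O(\ell)\Big)\quad\text{(open loop)}$$
*per step. The same limits hold for exact MPC over that class, with any planning horizon and discount.*

Thus DLPA's regret bound cannot be extended to a comparison with the optimal policy. Under its own hypotheses, and with no model or optimization error, that regret can be linear in the episode length. Parameter feedback improves the worst-case reward from quasi-polynomial to polynomial in $v$, and removes the dependence on $d$.

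## 6. Hard Instances

Let $g$ be a standard scalar Gaussian, and put $\mu_q=\mathbb E|g|^q$.

### 6.1 Open-loop parameters lose an unbounded factor

Take $K=H=2$ and $d=1$. The state is $(u,x)$, with $s_1=(1,0)$. Action 1 leads to $(0,g)$, and action 2 leads to $(0,0)$. The stage cost is
$$\big(|x+z|+c\,\mathbf 1\{k=2\}\,|u|\big)^q,\qquad c^q=\gamma\mu_q/2 .$$

Playing action 1 with $z_1=0$, and then $z_2=-x_2$, costs nothing. This is a parameter-feedback plan. An open-loop plan that starts with action 1 costs at least $\gamma\min_z\mathbb E|g+z|^q=\gamma\mu_q$. The best one that starts with action 2 costs $c^q$, which is smaller. Open-loop MPC therefore pays $c^q>0$, although $\mathcal C^*=0$.

### 6.2 Rotations: proof of Theorem 5.3

We build one instance for each $\theta\in[K]$. Parameters have no effect. The state consists of blocks $x^{j,i}\in\mathbb R^2$ for $j\in[K]$ and $2\le i\le H$, all initially zero.

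Let $O_{j,i,k}$ be the rotation by $\pi(k-1)K^{1-i}$ if $j=\theta$, and the identity otherwise. Action $k$ performs the simultaneous updates
$$x^{j,2}\leftarrow\mathbf 1\{j=k\}\,\xi_t,\qquad x^{j,i+1}\leftarrow\lambda\,O_{j,i,k}\,x^{j,i}\quad(2\le i<H).$$
Its stage cost is $\big(\sum_j\langle e_1,O_{j,H,k}x^{j,H}\rangle^2\big)^{q/2}$, where $e_1=(1,0)$. The structural claims of the theorem hold by construction.

Only step $H$ has nonzero cost. With $a=\gamma^{H-1}\lambda^{q(H-2)}$, its discounted value is $a|\langle e_1,O\xi_1\rangle|^q$ for a rotation $O$. If $k_1\ne\theta$, then $O$ is the identity. If $k_1=\theta$, then the angle of $O$ is $\pi\sum_{i=2}^H(k_i-1)K^{1-i}$. This angle can be any multiple of $\pi/N$ in $[0,\pi)$, where $N=K^{H-1}$.

Under any fixed discrete sequence, the total cost has the law of $a|g|^q$, whatever $\theta$ is. A return-based planner therefore draws $k_1$ from the same distribution in all $K$ instances. For some $\theta$ it has $k_1\ne\theta$ with probability at least $1/2$, and later actions cannot change the cost in that case. Since $|\cos\varphi|^q\ge\cos^2\varphi$, we have $\mu_q\ge\frac12\mathbb E|\xi_1|^q$. The planner's cost is thus at least
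$$\tfrac12a\mu_q\ge\tfrac14a\,\mathbb E|\xi_1|^q .$$

A policy can instead play $k_1=\theta$, read $\xi_1$ from $s_2$, and rotate it as close as possible to the vertical axis. The remaining angle $\psi$ is uniform on $[-\frac{\pi}{2N},\frac{\pi}{2N}]$ and independent of $|\xi_1|$. This policy is optimal, so
$$0<\mathcal C^*=a\,\mathbb E|\xi_1|^q\,\mathbb E|\sin\psi|^q\le a\,\mathbb E|\xi_1|^q\,\frac{(\pi/2N)^q}{q+1}.$$
Dividing the two bounds proves the theorem. ∎

The argument uses only rotation invariance. With noise uniform on a disc, it gives the same ratio on a bounded state space, where all six Lipschitz constants are finite.

### 6.3 Selection: the lower bound in Corollary 5.4

Index the state coordinates by words $u$ over $[K]$ of length $1$ to $H-1$, and start from zero. Action $k$ fills the coordinates of length $H-1$ with fresh standard Gaussians. For shorter words it sets $s'_u=\lambda s_{ku}$. Its stage cost is $|s_k|^q$, where $k$ is read as a one-letter word.

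The total cost is $a|\xi_{1,k_2\cdots k_H}|^q$, with $a$ as above. Hence $\mathcal C_w=a\mu_q\ge a(2/\pi)^{q/2}$ for every $w$.

Let $\mathcal S$ be the set of words of length $H-1$ with at most $m$ letters different from 1. Then $|\mathcal S|\ge((K-1)(H-1)/m)^m$. Consider the policy that plays $k_1=1$ and then follows the word $u\in\mathcal S$ minimizing $|\xi_{1,u}|$. Log-concavity of the Gaussian tail gives $\Pr(|g|>\tau)\le e^{-\tau\sqrt{2/\pi}}$. This policy therefore costs at most
$$a\,\Gamma(q+1)\big(\sqrt{\pi/2}/|\mathcal S|\big)^q .$$
Since $\Gamma(q+1)\le2$, the ratio is at least $\frac12(2|\mathcal S|/\pi)^q$. ∎

### 6.4 Copying a target: proof of Theorem 5.7(b)

A state is $(x,y)$, with an error $x\in[0,1]$ and a target $y=(\kappa,\zeta)\in[K]\times[0,1]^d$. Put
$$\rho\big((k,z),(\kappa,\zeta)\big)=\max\{\mathbf 1\{k\ne\kappa\},|z-\zeta|_\infty\},\qquad d_S=\max\{|x-x'|,\rho(y,y')\}.$$
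Given an action, let $f=\max\{x,\rho((k,z),y)\}$. The next error is $\lambda f$, and the next target is uniform and independent of the past. The reward is
$$R=(v-f)_++\beta\,\mathbf 1\{k\ne\kappa\},$$
where the bonus $\beta\le1$ is chosen below. The initial error is $x_1=1$.

This PAMDP is $\lambda$-contracting. Indeed, $f$ is 1-Lipschitz in the state and in $z$, and the two reward terms are never both positive. Also, states with different $\kappa$ are at distance 1. Copying the target at every step earns $(v-\lambda^{t-1})_+$ at step $t$.

**Plans.** Let $h$ be the largest integer with $\lambda^h\ge v$. Consider a plan started at any state with $x_1\ge\lambda$. Unrolling the recursion gives
$$f_t=\max\Big\{\lambda^{t-1}x_1,\ \max_{0\le j<t}\lambda^j\rho\big((k_{t-j},z_{t-j}),y_{t-j}\big)\Big\}.$$
The event $f_t<v$ requires $t\ge h+1$. It also requires $\rho((k_{t-j},z_{t-j}),y_{t-j})<v\lambda^{-j}\le1$ for $0\le j<h$. These $h$ targets are drawn after the plan is fixed. Therefore $\Pr(f_t<v)\le P$, where
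$$P=K^{-h}\ \ \text{(parameter feedback)},\qquad P=K^{-h}\prod_{j=0}^{h-1}\min\{1,2v\lambda^{-j}\}^d\ \ \text{(open loop)}.$$

Set $\beta=3vP/(1-\lambda)$, which is at most 1 for small $v$. Every plan earns at most $vP+\beta\le2\beta$ per step. In the first case $P\le Kv^D$. In the second, $h=\ell/\Lambda+O(1)$ gives $\log(1/P)\ge\frac{d}{2\Lambda}\ell^2-O(\ell)$. These are the stated limits.

**Replanning.** Take a plan with $k_1=\kappa_1$, started from $x_1\ge\lambda$. Change $k_1$, and keep the other actions as the same functions of the targets. The new plan gains $\beta$ at once, and its later bonuses are unchanged.

Each $f_t$ becomes $\max\{f_t,\lambda^{t-1}\}$. For any horizon and discount, the expected loss is therefore at most
$$P\sum_{t\ge h+1}\min\{v,\lambda^{t-1}\}\le P\Big(v+\frac{v}{1-\lambda}\Big)<\beta .$$
So every best plan starts with $k_1\ne\kappa_1$. The next error is then $\lambda$, and the argument repeats. MPC earns exactly $\beta$ at each step. ∎

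### 6.5 Removing the Gaussian assumption

Theorem 5.2 fails for general noise. Let $K=H=2$ and $s_1=(0,0)$. Let $s_2=(1,\pm1)$ with a fair sign, and give action $k$ the cost $|x-(-1)^ku|$ at state $(u,x)$. Then $\mathcal C^*=0$, while $\mathcal C_w=\gamma$ for every $w$.

## 7. Conclusion

We measured the loss that remains in DLPA-style planning once the model is exact. In both classes studied, parameter feedback changes the order of the worst-case guarantee. For linear-Gaussian systems, we determined the remaining price of fixed discrete actions up to an absolute constant. Going further requires a planner that uses more than the reward distributions of fixed discrete sequences. Theorem 5.2 does not cover hard parameter constraints or degrees $q>2$. In Theorem 5.7, the open-loop exponents match only in their leading term.

## Appendix A. Proofs of the Guarantees

### A.1 Proof of Lemma 5.5

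We use Talagrand's inequality in the following form. If $\nu$ is a probability law on $\mathbb R$, and $F$ is the nondecreasing map with $F(g)\sim\nu$, then
$$\mathbb E(F(g)-g)^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1)).$$
Suppose this divergence is finite, and apply the inequality to the law of $cF(g)$ for $c>0$. Scaling by $c$ adds $\frac12(c^2-1)\mathbb EF(g)^2-\log c$ to the divergence. Rearranging gives
$$2\,\mathrm{KL}(\nu\|\mathcal N(0,1))\ge\mathbb EF(g)^2+1-2c\,\mathbb E[gF(g)]+2\log c. \tag{2}$$

Fix $L<\infty$, and let
$$\mathcal G=\{x:\|(1,x,z(x))\|\le\tau,\ |z(x)|\le L\},\qquad p=\Pr(\xi\in\mathcal G).$$
It suffices to prove $pV\le\frac53\tau$ and then let $L\to\infty$. We may assume $p>0$.

**Step 1: generate the conditioned noise causally.** Let $Q$ be the law of $\xi$ given $\xi\in\mathcal G$. Its divergence from $\mathcal N(0,I_n)$ is $\log(1/p)$.

Construct $X\sim Q$ by the Knothe–Rosenblatt map. That is, $X_i$ is the image of $\xi_i$ under the nondecreasing map from $\mathcal N(0,1)$ to $Q(\cdot\,|X_1,\dots,X_{i-1})$. Then $X_i$ is a function of $\xi_1,\dots,\xi_i$. Also $X\in\mathcal G$ almost surely, and $\mathbb E|X|^2\le n/p$. Define
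$$M=\mathbb E[X\xi^\top],\qquad U=\mathbb E[z(X)\xi^\top].$$
By independence, $M$ is lower triangular, and $U_{ji}=0$ for $i>\ell_j$.

**Step 2: extract a linear controller.** For every fixed $y\in\mathbb R^n$,
$$(0,My,Uy)=\mathbb E\big[(1,X,z(X))\,\langle\xi,y\rangle\big].$$
Since $X\in\mathcal G$, Jensen's inequality gives
$$\|(0,My,Uy)\|\le\tau\,\mathbb E|\langle\xi,y\rangle|=\tau\sqrt{2/\pi}\,|y|. \tag{3}$$

**Step 3: bound $M$ through entropy.** Let $\kappa_i$ be the expected divergence of $Q(\cdot\,|X_1,\dots,X_{i-1})$ from $\mathcal N(0,1)$. The chain rule gives $\sum_i\kappa_i=\log(1/p)$. Apply (2) conditionally, with a deterministic $c$, and take expectations:
$$2\kappa_i\ge\mathbb EX_i^2+1-2cM_{ii}+2\log c .$$
If $M_{ii}\le0$, the right side is unbounded as $c\to\infty$. So $M_{ii}>0$, and $M$ is invertible. Taking $c=1/M_{ii}$ and summing over $i$ yields
$$2\log(1/p)\ge\mathbb E|X|^2-n-2\log\det M .$$

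Let $x_1,\dots,x_n>0$ be the eigenvalues of $M^\top M$, and put
$$a_i=x_i-1-\log x_i\ge0,\qquad a=\sum_ia_i,\qquad r=\mathbb E|X-M\xi|^2 .$$
By the definition of $M$, we have $\mathbb E[(X-M\xi)\xi^\top]=0$. Hence $\mathbb E|X|^2=r+\sum_ix_i$, and the last inequality becomes
$$a+r\le2\log(1/p). \tag{4}$$

**Step 4: bound the correction.** Let
$$Y=M^{-1}(\xi-X)=(M^{-1}-I)\xi-M^{-1}(X-M\xi).$$
The two terms are orthogonal in $L^2$, so
$$\mathbb E|Y|^2\le\|M^{-1}-I\|_F^2+\|M^{-1}\|_{\mathrm{op}}^2\,r .$$
Since $1/x_i=e^{a_i+1-x_i}$, we have $\|M^{-1}\|_{\mathrm{op}}^2\le e^{1+a}$.

For the first term, triangularity and $1/t\ge1-\log t$ give
$$\operatorname{tr}M^{-1}=\sum_i\frac1{M_{ii}}\ge n-\log\det M=n-\frac12\sum_i\log x_i .$$
Therefore
$$\|M^{-1}-I\|_F^2=\sum_i\frac1{x_i}-2\operatorname{tr}M^{-1}+n\le\sum_i\Big(\frac1{x_i}-1+\log x_i\Big).$$

The function $\phi(x)=(e^x-1)/x-\log x+1-e$ is convex on $(0,\infty)$, because $(e^x-1)/x$ is a power series with positive coefficients. It satisfies $\phi(1)=\phi'(1)=0$, so $\phi\ge0$. This says exactly that
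$$\frac1{x_i}-1+\log x_i\le e\,(e^{a_i}-1).$$
Since $\sum_i(e^{a_i}-1)\le e^a-1$, combining these bounds with (4) gives
$$\mathbb E|Y|^2\le e\big(e^a(1+r)-1\big)\le e\big(e^{a+r}-1\big)\le e\,(p^{-2}-1). \tag{5}$$

**Step 5: correct the controller.** Define $z'(\xi)=z(X)+UY$. Since $M^{-1}$ is lower triangular, $Y_i$ depends only on $\xi_1,\dots,\xi_i$. Step 1 then shows that $z'$ is causal. Moreover,
$$(1,\xi,z'(\xi))=(1,X,z(X))+(0,MY,UY).$$
Apply (3) pointwise with $y=Y$. Then (5) and the Cauchy–Schwarz inequality give
$$V\le\tau\Big(1+\sqrt{2e/\pi}\,\sqrt{p^{-2}-1}\Big)\le\frac{\tau\sqrt{1+2e/\pi}}{p}\le\frac{5\tau}{3p}.\qquad∎$$

### A.2 Proof of Theorem 5.2

First let $\pi$ be deterministic. Its actions at step $t$ are Borel functions of $\xi_1,\dots,\xi_{t-1}$. Concatenate the noise vectors into $\xi$ and the parameters into $z(\xi)$, which is then a causal map.

Fix $w$. Under this sequence, each state is a linear function of $(1,\xi,z)$. Hence
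$$\|(1,\xi,z)\|_{(w)}=\Big(\sum_{t=1}^H\gamma^{t-1}\|(s_t,z_t,1)\|_{w_t}^q\Big)^{1/q}$$
defines a seminorm. Let $V_w$ be the corresponding infimum in Lemma 5.5.

Every causal map can be implemented as a parameter-feedback plan. Indeed, each observed transition reveals the projection of $\xi_t$ onto the row space of $G_{w_t}$. The remaining component is independent and does not affect the states, so the plan can sample it privately. Since $q\le2$, it follows that $\mathcal C_w\le V_w^q$.

Let $Z^q$ be the realized cost of $\pi$, and put $p_w=\Pr(W=w)$. On the event $W=w$, we have $Z=\|(1,\xi,z(\xi))\|_{(w)}$. If $V_w>0$, the lemma gives
$$\Pr(W=w,\ Z>\tau)\ge p_w-\frac{5\tau}{3V_w}.$$
Integrate up to $\tau_w=\frac35p_wV_w$:
$$\mathbb E[Z^q\mathbf 1\{W=w\}]\ge\int_0^{\tau_w}q\tau^{q-1}\Big(p_w-\frac{5\tau}{3V_w}\Big)d\tau=\frac{p_w\tau_w^q}{q+1}\ge\frac{p_w^{q+1}\,\mathcal C_w}{c_q}.$$
The resulting inequality is trivial if $V_w=0$. Summing over $w$ proves (1). For a randomized policy, condition on its private randomness and use the convexity of $p\mapsto p^{q+1}$.

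By Jensen's inequality,
$$\sum_wp_w^{q+1}=\mathbb E\,e^{q\log p_W}\ge e^{-q\,\mathrm{Ent}(W)},$$
which gives the first consequence. The infimum $\mathcal C^*$ can be taken over deterministic policies. Their first action is fixed, so $\mathrm{Ent}(W)\le(H-1)\log K$. This gives the second. ∎

*Remark.* The proof does not use the causality of $W$. It needs only that the parameters agree with a causal map on each event $\{W=w\}$. So, for a fixed discrete sequence, $B$ bits of advance information about the entire noise sequence reduce the optimal cost by a factor of at most $c_q2^{qB}$.

### A.3 Proof of the upper bound in Corollary 5.4

Let $m_t$ be the probability of a mismatch at step $t$, and let $\bar m=\sum_tm_t\le m$. The binary entropy of $m_t$ is at most $m_t\log(e/m_t)$. Subadditivity of entropy and concavity give
$$\mathrm{Ent}(W)\le\sum_tm_t\log\frac{e(K-1)}{m_t}\le\bar m\log\frac{e(K-1)H}{\bar m}.$$
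The last expression increases in $\bar m$ on $[0,H]$. Now apply Theorem 5.2. ∎

### A.4 Proof of Theorem 5.7(a)

**The coupling.** Alongside the real trajectory, run a virtual trajectory $(\bar s_t,\bar k_t,\bar z_t)$ that follows the given policy from $\bar s_1=s_1$. Draw the real $k_t$ independently and uniformly. In the feedback case, set $z_t=\bar z_t$. In the open-loop case, draw $z_t$ independently and uniformly from $[0,1]^d$.

Draw $(s_{t+1},\bar s_{t+1})$ from an optimal $\mathcal W_1$ coupling of the two transition laws. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). In the feedback case, the agent implements this by observing $s_{t+1}$ and sampling $\bar s_{t+1}$ from its conditional law. The real process is thus a mixture of plans of the required class, and it suffices to bound the value of the mixture.

**Matching on a window.** Fix a step $t$ and an integer $h\ge1$. In the open-loop case, also fix $\delta_0,\dots,\delta_h\in(0,1]$. In the feedback case, put $\delta_j=0$.

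Say that step $u=t-j$ *matches* if $k_u=\bar k_u$ and
$$z_u\in(1-\delta_j)\bar z_u+[0,\delta_j]^d .$$
This cube lies in $[0,1]^d$ and contains $\bar z_u$, so a match implies $|z_u-\bar z_u|_\infty\le\delta_j$. Given the past and the virtual action, a match has probability exactly $1/K$ in the feedback case, and $\delta_j^d/K$ in the open-loop case.

Let $E$ be the event that all steps from $\max\{1,t-h\}$ to $t$ match. Since these conditional probabilities are constants, conditioning on $E$ only replaces the law of each real action in the window by its law given a match. The virtual trajectory therefore still has the law of the given policy.

At the start of the window the two states are at distance at most 1, and they coincide if the window starts at step 1. Applying Definition 5.6 at each step of the window gives
$$\mathbb E[r_t\mid E]\ge\mathbb E\bar r_t-\lambda^h-\delta_0-\sum_{j=1}^h\lambda^{j-1}\delta_j, \tag{6}$$
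where $\bar r_t$ is the virtual reward. Rewards are nonnegative, so $\mathbb Er_t\ge\Pr(E)\,\mathbb E[r_t\mid E]$.

**Parameter feedback.** Take the least $h$ with $\lambda^h\le v/2$. Then
$$\Pr(E)\ge K^{-(h+1)}\ge K^{-2}(v/2)^D .$$
Averaging (6) over $t$ shows that the reward per step is at least $K^{-2}(v/2)^{1+D}$.

**Open loop.** Take the least $h$ with $\lambda^h\le v/4$. Put
$$\eta=\frac{\lambda v}{4(h+1)},\qquad\delta_j=\min\{1,\eta\lambda^{-j}\}.$$
The terms subtracted in (6) sum to at most $v/2$. The reward per step is therefore at least $\frac v2K^{-(h+1)}\prod_{j=0}^h\delta_j^d$. Finally, $h=O(\ell)$, $\log(1/\eta)=\ell+O(\log\ell)$, and
$$\sum_{j=0}^h\log\frac1{\delta_j}\le\sum_{j\ge0}\Big(\log\frac1\eta-j\Lambda\Big)_+\le\frac{\log^2(1/\eta)}{2\Lambda}+\log\frac1\eta .$$
This gives the bound $\exp(-\frac{d}{2\Lambda}\ell^2-O(\ell\log\ell))$. ∎
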